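# Approximating the Mode of a Determinantal Point Process from Few Kernel Columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting a diverse batch of $k$ out of $K$ items is often posed as finding the mode of a determinantal point process (DPP), that is, the largest $k\times k$ principal minor of a positive semidefinite kernel. Greedy selection reads only $k$ columns of the kernel, but its approximation ratio is $k^{O(k)}$. Convex relaxation gives the ratio $e^k$, but works with the whole kernel. We give a deterministic $e^k$-approximation that reads $O(Kk\log k)+\mathrm{poly}(k)$ entries and runs in time nearly linear in $K$. Any finite ratio requires $\Omega(Kk)$ entries. We then introduce a randomized rounding method that reads nothing further and improves the ratio to $e^{k-c\sqrt k}$, for an absolute constant $c>0$. Relative to the relaxation, the term $\sqrt k$ is optimal up to a factor $\log k$.

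## 1 Introduction

Many learning systems must choose a small, diverse batch from a very large pool. DPPs model this task with a kernel $L\in\mathbb R^{K\times K}$ and score a batch $S$ by $\det L_S$. The pool is often so large that even writing down $L$ is too expensive.

Bıyık, Anari and Sadigh [5] use DPPs to select batches of preference queries. Their Theorem 1 shows that *maximum coordinate rounding* finds an $e^k$-approximation of the mode, matching the guarantee of Nikolov [17]. The method solves $k$ convex programs over the whole pool, and the fast solver proposed for these programs is a heuristic. Their experiments therefore use the greedy algorithm.

We show that the better guarantee needs little more access to the kernel than the greedy algorithm does, and that the guarantee itself can be improved. Our contributions are:

1. A deterministic $e^k$-approximation that reads the diagonal, $O(k\log k)$ columns and one principal submatrix of order $\mathrm{poly}(k)$, using $K\log K\cdot\mathrm{poly}(k)$ operations (Theorem 3(a)).
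2. A randomized $e^{k-c\sqrt k}$-approximation within the same bounds, for kernels of any rank (Theorem 3(b)).
3. Lower bounds showing that the number of entries read (for large $K$) and the gain $\sqrt k$ against the relaxation are both optimal up to a factor $\log k$ (Theorems 4 and 5).

After reviewing earlier work and fixing notation, we solve the relaxation from few columns and then round its solution. We close with the lower bounds and a discussion. The main estimate behind the rounding is proved in the appendix.

## 2 Related Work

**Approximating the Mode.** The greedy algorithm has ratio $(k!)^2$ [6], and a ratio $2^{c'k}$ is NP-hard for some $c'>0$ [7]. Nikolov [17] obtained $k^k/k!=e^{k-\Theta(\log k)}$. Li and Xie [15] multiplied this ratio by $\prod_{i<k}(1-i/K)$, which is only a constant once $K\ge k^2$. To our knowledge, these are the best published ratios. Recent work obtains single-exponential ratios under partition and matroid constraints [2, 3, 14, 20], without improving the cardinality-constrained case.

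**Volume Bounds.** For kernels of rank $k$, the loss in rounding is the constant $k!/k^k$ of the Dvoretzky–Rogers lemma. Pełczyński and Szarek [18] improved it by a factor tending to $e$; see also [10]. Our rounding improves it by $e^{\Omega(\sqrt k)}$.

**Reading Few Columns.** A DPP can be sampled in time sublinear in the size of its kernel [9], but a sample need not be close to the mode in value. Our surrogate for the kernel is modeled on the low-rank-plus-diagonal approximation of [19]. Our initialization is the local search of [11], and our potential function is inspired by online row sampling [8].

**Analytic Tools.** We use the spectral gap theorem of [1] and a univariate capacity inequality in the style of Gurvits [12]. The bounded test functions in the appendix follow the classical idea of Riesz products. Poisson measures reweighted by a determinant also appear in DPP sampling [9].

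## 3 Problem Statement

**Access Model.** We are given $k\ge2$ and query access to the entries of a positive semidefinite (PSD) matrix $L$. We assume $\mathrm{OPT}=\max_{|S|=k}\det L_S>0$, which the greedy algorithm verifies. We count arithmetic operations, and charge $\mathrm{poly}(k)$ for diagonalizing a matrix of order $\mathrm{poly}(k)$.

**Relaxation.** Write $L_{ij}=z_i^\top z_j$. For $x\ge0$, let $|x|=\sum_ix_i$, $x^S=\prod_{i\in S}x_i$ and $X(x)=\sum_ix_iz_iz_i^\top$. Let $\Delta_k=\{x\ge0:|x|=k\}$. The generating polynomial is
$$g(x)=\sum_{|S|=k}\det(L_S)\,x^S=e_k(\lambda_1,\lambda_2,\dots),$$
where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $X(x)$ and $e_k$ is the elementary symmetric polynomial. The function $\log g$ is concave.

**Approach Overview.** Both stages of the algorithm lose something when the spectrum of $X(x)$ is spread over more than $k$ directions. In that case, however, $g(x)$ exceeds $\mathrm{OPT}$ by a comparable amount. We measure the spread by a number $\Sigma(x)$ and charge both losses to it.

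## 4 Solving the Relaxation from Few Columns

### 4.1 Background

Let $\varphi(u)=u/e$ for $0\le u\le e$ and $\varphi(u)=\log u$ for $u\ge e$. This function is increasing and concave, and $\log u\le\varphi(u)\le u/e$. Hence $\operatorname{tr}\varphi(X)$ is concave and monotone on PSD matrices. We also use that compressing a PSD matrix to a subspace increases none of its ordered eigenvalues.

The gap $s(u)=\log(1+u)-\varphi(u)$ is concave on $[0,e]$ with $s(e)>0.3$, and equals $\log(1+1/u)$ for $u\ge e$. Together with $\log(1+u)\ge u-u^2/2$, this gives
$$s(u)\ge0.1\min(u,1/u)\ \text{ for all }u,\qquad s(u)\ge0.6u\ \text{ for }u\le1/20.\tag{1}$$
For $x\in\Delta_k$ with $g(x)>0$, define
$$t=t(x)=\frac{e_{k-1}(\lambda)}{e_k(\lambda)},\qquad \Sigma=\Sigma(x)=\sum_is(t\lambda_i).$$

**Lemma 1.**

(a) $t^{-k}\det(I+tX(x))\le\frac{k!\,e^k}{k^k}\,g(x)\le e\sqrt k\,g(x)$.

(b) $t\lambda_k\le k$ and $\Sigma\ge0.6\,t\sum_{i>21k}\lambda_i$.

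(c) $\Sigma\ge1/20$.

(d) Let $T$ be a random $k$-set with probability proportional to $\lambda^T$, and let $T^*=\{i:t\lambda_i\ge1\}$. Then $\log2\cdot\mathbb E|T\triangle T^*|\le10\Sigma+\log(e\sqrt k)$.

*Proof.* (a) By Newton's inequalities, $b_j=j!\,e_j$ is log-concave. Since $b_k/b_{k-1}=k/t$, we have $b_j\le b_k(k/t)^{j-k}$ for all $j$. Thus $\det(I+tX)=\sum_jt^je_j\le b_k(t/k)^ke^k$.

(b) We have $ke_k=\sum_{|J|=k-1}\lambda^J\sum_{i\notin J}\lambda_i\ge e_{k-1}\sum_{i\ge k}\lambda_i$, so $t\sum_{i\ge k}\lambda_i\le k$. In particular $t\lambda_i\le1/20$ for $i>21k$, and (1) applies.

(c) Form $\tilde T$ by including each $i$ independently with probability $t\lambda_i/(1+t\lambda_i)$. The probabilities $q_i=P(i\in\tilde T\triangle T^*)$ sum to at most $10\Sigma$, by (1). The law of $|\tilde T|$ is log-concave and has equal values at $k-1$ and $k$, so all its values are at most $1/2$. Hence $1/2\le P(\tilde T\ne T^*)\le10\Sigma$.

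(d) The set $T$ is $\tilde T$ conditioned on $|\tilde T|=k$. By (a), this event has probability at least $1/(e\sqrt k)$. So $\mathbb E\,2^{|T\triangle T^*|}\le e\sqrt k\prod_i(1+q_i)$, and Jensen's inequality finishes the proof. ∎

### 4.2 Initialization

We run the greedy algorithm, and then swap single items for as long as a swap more than doubles the determinant. By [6], there are $O(k\log k)$ swaps, and each needs one new column. Call the result $S_0$. Let $U_0$ be the span of its vectors, $X_0=X(\mathbf 1_{S_0})$ and $\sigma=1/\operatorname{tr}(L_{S_0}^{-1})\le\lambda_k(X_0)$.

Write $z_j=\sum_{i\in S_0}c_iz_i+r$ with $r\perp U_0$. Replacing $i$ by $j$ multiplies the determinant by $c_i^2+\|r\|^2(L_{S_0}^{-1})_{ii}\le2$. Summing over $i$ gives $\|c\|^2+\|r\|^2/\sigma\le2k$. Therefore every item satisfies
$$z_j^\top(X_0+\sigma I)^{-1}z_j\le2k,\qquad \operatorname{dist}(z_j,U_0)^2\le2k\sigma.\tag{2}$$

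### 4.3 A Surrogate Relaxation

Let $U\supseteq U_0$ be spanned by $\mathrm{poly}(k)$ items whose columns have been read. Let $\Pi_U$ be the projection onto $U$, and let $r_j=\Pi_U^\perp z_j$. Those columns and the diagonal determine every $\Pi_Uz_j$ and every $\|r_j\|$. Define $\rho_U(y)=\sum_jy_j\|r_j\|^2$ and
$$\Gamma_U(y)=\inf_{\tau>0}\Big\{-k\log\tau+\operatorname{tr}\varphi\big(\tau\,\Pi_UX(y)\Pi_U\big)+\tau\rho_U(y)/e\Big\}.$$
When $U$ is the whole space, this is Nikolov's objective [17]. It is concave and monotone, and $\Gamma_U(\alpha y)=\Gamma_U(y)+k\log\alpha$. Fix $\varepsilon=10^{-3}$.

**Lemma 2.** With $K\log K\cdot\mathrm{poly}(k)$ operations and no further queries, one can find $y\in\Delta_k$ with $O((\dim U)^2)$ nonzero coordinates such that
$$y\ge(\varepsilon/k)\mathbf 1_{S_0},\qquad\Gamma_U(y)\ge\log\mathrm{OPT}-3\varepsilon.$$

*Proof.* Let $|S|=k$ and $X=X(\mathbf 1_S)$. Averaging $X$ with its conjugate by the reflection in $U$ removes the off-diagonal blocks. By concavity,
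$$k\log\tau+\log\det L_S\le\operatorname{tr}\varphi(\tau X)\le\operatorname{tr}\varphi(\tau\Pi_UX\Pi_U)+\tau\rho_U(\mathbf 1_S)/e.$$
Thus $\Gamma_U(\mathbf 1_S)\ge\log\det L_S$. We optimize over $y=(1-\varepsilon/k)y'+(\varepsilon/k)\mathbf 1_{S_0}$ with $y'\in\Delta_k$. The maximum over these points is at least $\log\mathrm{OPT}-2\varepsilon$.

Put $Y=\Pi_UX(y)\Pi_U\succeq(\varepsilon/k)X_0$. The expression in braces has derivative
$$-k+\sum_i\min(\tau\lambda_i(Y)/e,1)+\tau\rho_U(y)/e$$
in $\log\tau$. This is nondecreasing, so the infimum is attained at some $\tau$ with $e/\tau\ge\lambda_k(Y)\ge\varepsilon\sigma/k$. The corresponding supergradient has nonnegative coordinates
$$\tau\,z_j^\top\varphi'(\tau Y)z_j\le2z_j^\top\big(Y+(e/\tau)I\big)^{-1}z_j\le4k^2/\varepsilon,$$
by (2). Entropic mirror ascent [4] therefore reaches accuracy $\varepsilon$ in $O(k^6\log K)$ iterations.

Finally, the objective and the constraint $|y'|=k$ depend on only $O((\dim U)^2)$ linear functions of $y'$. Carathéodory elimination reduces the support while preserving them. ∎

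### 4.4 Choosing the Columns

The surrogate treats the residuals $r_j$ as if they pointed in unrelated directions. We test this against the solutions found so far, and read a column only when the test fails. Let $m=\lceil Ck\log k\rceil$, where the constant $C$ is large enough that
$$21k\log(1+mk^4/\varepsilon^2)\le m/1000.\tag{3}$$

**Algorithm 1.** Start with $U=U_0$ and $h=0\in\mathbb R^K$. Repeat:

1. Compute $y$ by Lemma 2, and let $R=\Pi_U^\perp X(h)\Pi_U^\perp$.
2. If $\rho_U(y)\le\varepsilon^2\sigma/k^2$, return $x=y$.
3. If some $j\in\operatorname{supp}y$ has $r_j^\top(I+R)^{-1}r_j<\frac{19}{20}\|r_j\|^2$, read column $j$ and add $z_j$ to $U$.
4. Otherwise *accept* $y$: add $y/(20\rho_U(y))$ to $h$. After the $m$-th acceptance, return $x=kh/|h|$.

Besides the columns already read, the test in Step 3 needs only the entries of $L$ indexed by $\operatorname{supp}h\cup\operatorname{supp}y$.

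**Theorem 1.** Algorithm 1 reads at most $m$ new columns and one principal submatrix of order $O(m^3)$, which covers $\operatorname{supp}x$. Its output satisfies
$$\frac{k!}{k^k}\,g(x)\ge e^{-k+\Sigma(x)/8}\,\mathrm{OPT}.$$

*Proof.* The potential $\log\det(I+R)$ starts at zero and is never negative. An acceptance adds to $R$ a PSD matrix of trace $1/20$, so it raises the potential by at most $1/20$. Step 3 compresses $R$ to $r_j^\perp$. This multiplies $\det(I+R)$ by $r_j^\top(I+R)^{-1}r_j/\|r_j\|^2$, so it lowers the potential by more than $1/20$. Hence Step 3 reads at most $m$ columns. There are $O(m)$ iterations, each involving $O(m^2)$ new items.

The output is a convex combination of vectors $y$, each computed for its own subspace $U$. Let $\rho$ be the same combination of the numbers $\rho_U(y)$, and let $t=t(x)$. Take $\tau=t$ in each $\Gamma_U(y)$, remove the compression, and use concavity:
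$$\log\mathrm{OPT}-3\varepsilon\le-k\log t+\operatorname{tr}\varphi(tX(x))+\frac{t\rho}e=\log\frac{\det(I+tX(x))}{t^k}-\Sigma+\frac{t\rho}e.\tag{4}$$

We claim that $t\rho/e\le\frac34\Sigma+\varepsilon$. If the algorithm stops in Step 2, then $\lambda_k\ge\varepsilon\sigma/k$, and Lemma 1(b) gives $t\rho\le\varepsilon$.

Suppose it stops in Step 4. Track $H=\Pi_{U_0}^\perp X(h)\Pi_{U_0}^\perp$ during the run, and put $\bar z_j=\Pi_{U_0}^\perp z_j$. At all times,
$$\bar z_j^\top(I+H)^{-1}\bar z_j=\max_u\big\{2u^\top\bar z_j-u^\top(I+H)u\big\}\ge r_j^\top(I+R)^{-1}r_j,$$
as one sees by restricting $u$ to $U^\perp$. Since $\det(I+M)\ge1+\operatorname{tr}M$ for PSD $M$, each acceptance raises $\log\det(I+H)$ by at least $\log(1+19/400)\ge0.046$.

By (2) and the threshold in Step 2, the final $H$ has trace at most $mk^4/\varepsilon^2$. By (3), its $21k$ largest eigenvalues contribute at most $0.001m$ to $\log\det(I+H)$. Therefore
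$$\sum_{i>21k}\lambda_i(X(h))\ge\sum_{i>21k}\lambda_i(H)\ge0.045m.$$
Now $X(h)=\Omega X(x)$ with $\Omega=|h|/k$, and $\Omega\rho=m/20$. So $\sum_{i>21k}\lambda_i(X(x))\ge0.9\rho$. Lemma 1(b) gives $\Sigma\ge0.54\,t\rho$, which proves the claim.

By (4), the claim and Lemma 1(c),
$$\log\frac{\det(I+tX(x))}{t^k}\ge\log\mathrm{OPT}+\frac\Sigma4-4\varepsilon\ge\log\mathrm{OPT}+\frac\Sigma8.$$
Lemma 1(a) completes the proof. ∎

## 5 Rounding by Partial Resampling

### 5.1 The Rounding Method

We now discard all items outside $\operatorname{supp}x$. For $|A|\le k$, let $g_A(w)=\sum_J\det(L_{A\cup J})w^J$, summed over sets $J$ of size $k-|A|$ that are disjoint from $A$. Up to a constant factor, this is the generating polynomial of the DPP conditioned on $A$, so it is log-concave.

**Algorithm 2.**

1. Sample a $k$-set $S$ with probability $\det(L_S)x^S/g(x)$. Keep each of its elements independently with probability $2/3$, and call the result $A$.
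2. Maximize $\log g_A(w)-|w|$ to additive error $1$, over $w_i=x_i(1+\delta_i)/3$ with $|\delta_i|\le1/2$.
3. Sample $J$ with probability $\det(L_{A\cup J})w^J/g_A(w)$, and return $A\cup J$.

The partial derivatives in $\delta$ are $O(k)$, so projected gradient ascent performs Step 2 in $\mathrm{poly}(k)$ operations. The gain comes from the fact that $A$ reveals which of the remaining items fit well with it. The following proposition, proved in Appendix A, quantifies this.

**Proposition 1.** There is an absolute constant $c_0>0$ with the following property. Let $P$ be an orthogonal projection of rank $k$, let $S$ be a $k$-set drawn with probability $\det P_S$, and let $A$ be obtained from $S$ as in Step 1. There is a random vector $\delta$, computed from $P$, $A$ and independent randomness, such that $\|\delta\|_\infty\le1/2$, $\mathbb E\delta=0$ and
$$\mathbb E\Big[\sum_{i\in S\setminus A}\delta_i-\sum_{i,j}P_{ij}^2\delta_i\delta_j\Big]\ge c_0\sqrt k.$$

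**Theorem 2.** For every $x\in\Delta_k$ with $g(x)>0$, Algorithm 2 satisfies
$$\mathbb E\log\det L_{A\cup J}\ge\log g(x)-k-1+\max\big\{0,\ c_0\sqrt k-20\Sigma(x)-2\log(e\sqrt k)\big\}.$$

*Proof.* If a random set $B\subseteq\operatorname{supp}w$ has law $q$, Jensen's inequality gives
$$\mathbb E\log\frac{q(B)}{w^B}\ge-\log\sum_Bw^B\ge-|w|.$$
Applied to Step 3, this shows that the expected log-determinant, given $A$, is at least $\log g_A(w)-|w|$. The law of $A$ is $(2x/3)^Ag_A(x/3)/g(x)$, so the same inequality gives $\mathbb E\log g_A(x/3)\ge\log g(x)-2k/3$.

For a fixed vector $\delta$ and the corresponding $w$, put
$$\Phi_A(\delta)=\log\frac{g_A(w)}{g_A(x/3)}=\log\mathbb E\Big[\prod_{i\in S\setminus A}(1+\delta_i)\,\Big|\,A\Big].$$
We conclude that every random feasible $\delta$ with $\mathbb E\delta=0$ gives the bound
$$\mathbb E\log\det L_{A\cup J}\ge\log g(x)-k-1+\mathbb E\,\Phi_A(\delta).$$
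The choice $\delta=0$ gives the first term of the maximum.

For the second term, we use two standard facts [13, 16].

- The set $S$ can be generated by drawing $T$ as in Lemma 1(d), and then drawing $S$ with probability $\det(P_T)_S$. Here $P_T$ projects onto the eigenvectors of $\operatorname{diag}(x)^{1/2}L\operatorname{diag}(x)^{1/2}$ indexed by $T$.
- Given $T$ and $A$, the set $S\setminus A$ is the projection DPP of the subspace $W_{T,A}=\{f\in\operatorname{range}P_T:f|_A=0\}$.

Let $D=\operatorname{diag}(\delta)$, and let $\ell(W,\delta)$ be the log-determinant of the compression of $I+D$ to $W$. By the Cauchy–Binet formula and Jensen's inequality, $\Phi_A(\delta)\ge\mathbb E[\ell(W_{T,A},\delta)\mid A]$ for each fixed $\delta$.

Draw $T'$ from the conditional law of $T$ given $A$, independently of $T$. The pairs $(T,A)$ and $(T',A)$ have the same law. Let $\delta$ be given by Proposition 1 for $P_{T'}$ and $A$.

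Adding one dimension to $W$ multiplies $e^{\ell(W,\delta)}$ by a Schur complement lying in $[1/2,3/2]$. The subspace $W_{T\cap T',A}$ has codimension at most $|T\setminus T'|$ in $W_{T,A}$, and at most $|T'\setminus T|$ in $W_{T',A}$. Hence
$$\ell(W_{T,A},\delta)\ge\ell(W_{T',A},\delta)-|T\triangle T'|\log2.$$
By Lemma 1(d), the subtracted term has expectation at most $20\Sigma+2\log(e\sqrt k)$.

Let $Q\preceq P_{T'}$ be the projection onto $W_{T',A}$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,
$$\ell(W_{T',A},\delta)\ge\operatorname{tr}(DQ)-\operatorname{tr}(DQDQ)\ge\operatorname{tr}(DQ)-\operatorname{tr}(DP_{T'}DP_{T'}).$$
The diagonal of $Q$ lists the conditional inclusion probabilities of the unrevealed elements. So the right side has expectation at least $c_0\sqrt k$, by Proposition 1. ∎

### 5.2 Overall Algorithm

We compute $x$ by the initialization and Algorithm 1. We first round it deterministically, using conditional expectations as in [17]: starting from $A=\emptyset$, we repeatedly add the item $j\in\operatorname{supp}x\setminus A$ that maximizes $g_{A\cup\{j\}}(x)$. We then run Algorithm 2 independently $\Theta(k^{3/2})$ times, and return the best set found.

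**Theorem 3.** There is an absolute constant $c>0$ such that the following holds. The overall algorithm reads the diagonal, $O(k\log k)$ columns and one principal submatrix of order $\mathrm{poly}(k)$. It performs $K\log K\cdot\mathrm{poly}(k)$ operations. Moreover:

(a) its deterministic part finds $S$ with $\det L_S\ge e^{-k}\,\mathrm{OPT}$;

(b) with probability at least $1-2^{-k}$, its output satisfies $\det L_S\ge e^{-k+c\sqrt k}\,\mathrm{OPT}$.

*Proof.* The resource bounds follow from Section 4, because the rounding involves only $\mathrm{poly}(k)$ items.

Euler's identity gives $\sum_{j\notin A}x_jg_{A\cup\{j\}}(x)=(k-|A|)g_A(x)$. So the deterministic rounding reaches a determinant of at least $\frac{k!}{k^k}g(x)$. By Theorem 1 and Lemma 1(c), this is at least $e^{-k+1/160}\,\mathrm{OPT}$. This proves (a). It also proves (b) for $k$ below any fixed constant, if $c$ is small enough.

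Theorem 1 gives $\log g(x)\ge\log\mathrm{OPT}+\Sigma/8-\log(e\sqrt k)$. In Theorem 2, use $\max\{0,u\}\ge u/160$. The terms in $\Sigma$ cancel, and
$$\mathbb E\log\frac{\mathrm{OPT}}{\det L_{A\cup J}}\le k-\frac{c_0\sqrt k}{160}+O(\log k)\le k-2c\sqrt k$$
for large $k$ and $c\le c_0/400$. The random variable on the left is nonnegative. By Markov's inequality, it is at most $k-c\sqrt k$ with probability at least $c/\sqrt k$. Hence $\lceil k^{3/2}/c\rceil$ runs suffice. ∎

## 6 Lower Bounds

The first bound adapts the standard argument for clustering with same-cluster queries.

**Theorem 4.** Let $K\ge5k$. An algorithm that achieves some finite ratio with probability at least $1/2$ must read at least $K(k-1)/40$ entries in the worst case.

*Proof.* Let $b_1,\dots,b_k$ be orthonormal, and put $\ell=k-1$. Assign $b_1,\dots,b_\ell$ to the first $\ell$ items. Assign to every other item, called *free*, an independent uniform choice among these $\ell$ vectors. Run the algorithm with a budget of $q$ queries. Call an item *matched* once an off-diagonal query involving it returns $1$.

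Consider an unmatched free item that has been in fewer than $\ell/2$ queries. Given the transcript and all other vectors, its vector is uniform over more than $\ell/2$ choices. So the next query involving it matches it with probability at most $2/\ell$. Also, at most $4q/\ell$ items ever take part in $\ell/2$ or more queries. The expected number of matched free items is therefore at most $8q/\ell$.

Now change the vector of a uniformly random free item to $b_k$. Then $\mathrm{OPT}=1$, and every $k$-set with nonzero determinant contains this item. The transcript is unchanged unless the item was matched. So the success probability is at most $(k+8q/\ell)/(K-\ell)$, which is below $1/2$ when $q<K\ell/40$. ∎

**Theorem 5.** For every $k\ge2$, there are a kernel of rank $k$ and $x\in\Delta_k$ such that $\mathrm{OPT}\le e^{-k+O(\sqrt k\log k)}g(x)$.

*Proof.* Take $K=k^2$ independent uniform unit vectors in $\mathbb R^k$, and let $x_i=1/k$. Then $g(x)=\det X(x)\le1$ and $\mathbb Eg(x)=\prod_{i<k}(1-i/K)\ge1/2$. So $g(x)\ge1/4$ with probability at least $1/3$.

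By Gram–Schmidt, each $\det L_S$ is a product of independent $\mathrm{Beta}(r/2,(k-r)/2)$ variables, for $1\le r<k$. For a positive integer $p$,
$$\mathbb E(\det L_S)^p=\prod_{r\le k}\prod_{j=0}^{p-1}\frac{r+2j}{k+2j}\le\Big(\frac{k!}{k^k}\Big)^pe^{p^2(1+\log k)}.$$
There are at most $k^{2k}$ sets. With probability at least $3/4$, $\mathrm{OPT}^p$ is therefore at most $4k^{2k}$ times this bound. Take $p=\lceil\sqrt k\rceil$. Both events hold for some choice of vectors. ∎

For a kernel of rank $k$, we have $t=\sum_{i\le k}1/\lambda_i$, so $\Sigma\le1$. Theorems 2 and 5 thus place the worst integrality gap for such kernels between $e^{k-O(\sqrt k\log k)}$ and $e^{k-\Omega(\sqrt k)}$.

## 7 Discussion

**Summary.** We improved the $e^k$ guarantee for the mode of a DPP to $e^{k-c\sqrt k}$. For large pools, the algorithm reads only a factor $O(\log k)$ more of the kernel than any approximation algorithm must.

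**Limitations.** The base of the exponential is still $e$. Our constant $c$ is extremely small and the polynomials in $k$ have high degree, so the results are asymptotic. Theorem 5 limits guarantees proved against the relaxation, and is not a computational hardness result.

**Future directions.** It remains to close the two logarithmic gaps, to derandomize Algorithm 2, and to approach the $O(Kk^2)$ operation count of the greedy algorithm.

## Appendix A. Proof of Proposition 1

We split $A$ into two batches. The second batch yields a gain proportional to a certain norm of the squared inner products. If that norm is small initially, a noisy observation of the first batch makes it large. Notation in this appendix is local to it.

### A.1 Background

Discard the items with $P_{vv}=0$, and put $p_v=P_{vv}$. Each item $v$ has a unit vector in $\mathbb R^k$, also written $v$, such that
$$P_{vu}=\sqrt{p_vp_u}\,v^\top u,\qquad\sum_vp_vvv^\top=I.$$
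Write $\int f(v)\,dv=\sum_vp_vf(v)$. This measure has total mass $k$. For a complex function $f$, let $\hat f=\int f(v)vv^\top dv$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give, for real $z$,
$$\mathbb E\prod_{v\in S}f(v)=\det\hat f,\qquad\|\hat f\|\le\|f\|_\infty,\qquad\|\hat fz\|^2\le\int|f(u)|^2(u^\top z)^2du.\tag{5}$$

We view kernels $h(v,u)$ as operators on $L^2(p)$. We write $\langle h,h'\rangle=\iint hh'$, $\|h\|_1=\iint|h|$ and $\|h\|_2^2=\iint h^2$. The operator norm is $\|h\|$ and the trace norm is $\|h\|_*$. The Schur test bounds the operator norm of a symmetric kernel by $\max_v\int|h(v,u)|\,du$.

For a symmetric matrix $N$, let $a_N(v,u)=(v^\top Nu)^2$. Its quadratic form is $f\mapsto\operatorname{tr}(N\hat fN\hat f)$. Consequently $a_N\preceq a_{|N|}$, where $|N|=(N^2)^{1/2}$. Also $\|a_N\|_1=\|N\|_F^2$ and $\operatorname{tr}a_N\le\|N\|_F^2$. Throughout, $R$ denotes a matrix with $0\preceq R\preceq\frac32I$, so that
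$$0\preceq a_R\preceq\tfrac94a_I\preceq\tfrac94\,\mathrm{Id}.$$

Call a real symmetric kernel $\xi$ *admissible* if $\|\xi\|\le1$, $|\xi|\le1$ pointwise, and $\int\xi(v,u)^2du\le1$ for all $v$. By the Schur test, its pointwise square is then admissible too. Define
$$\mathcal N(h)=\max_{\xi\text{ admissible}}\langle h,\xi\rangle,\qquad\kappa=\max\{\langle a_I,C\rangle:\ 0\preceq C\preceq\mathrm{Id},\ C(v,v)\le1\ \forall v\}.$$
Each such $C$ is admissible, so $\kappa\le\mathcal N(a_I)$.

We need one variance bound. Theorem 1.1 of [1] states that the down-up walk of a $d$-homogeneous strongly log-concave distribution has spectral gap at least $1/d$. This applies to a projection DPP $Y$ of rank $d$. It says that $\operatorname{Var}f\le d\,\mathbb E\operatorname{Var}(f(Y)\mid Y\setminus w)$ for a uniform $w\in Y$. Hence
$$\operatorname{Var}f(Y)\le\mathbb E\sum_{w\in Y}\big(f(Y)-f(Y\setminus w)\big)^2.\tag{6}$$
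Every DPP with a symmetric marginal kernel is a restriction of a projection DPP [16], so (6) holds for it as well.

Finally, split $S$ into $A_1,A_2,A_3$ by independent uniform labels, with $A=A_1\cup A_2$. Given $A$, the split into $A_1$ and $A_2$ uses only independent coins.

### A.2 The Gain from One Batch

**Lemma 3.** Suppose that, for all functions $\zeta,\omega$,
$$\mathbb E\prod_{u\in A_2}(1+\zeta(u))\prod_{u\in A_3}(1+\omega(u))=\det\Big(I+\tfrac13R^{1/2}(\hat\zeta+\hat\omega)R^{1/2}\Big).\tag{7}$$
Then some $\delta=\delta(A_2)$ with $\|\delta\|_\infty\le1/2$ and $\mathbb E\delta=0$ satisfies
$$\mathbb E\Big[\sum_{v\in A_3}\delta_v-\sum_{v,u}P_{vu}^2\delta_v\delta_u\Big]\ge\frac{2\mathcal N(a_R)-\kappa}{108^2}.$$

*Proof.* By (7), $A_2$ is a DPP with marginal kernel $Q_{vu}=\frac13\sqrt{p_vp_u}\,v^\top Ru$, and $Q\preceq P/2$. Let $\xi$ attain $\mathcal N(a_R)$. With $\theta=1/3$ and $s=1/108$, define
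$$\zeta(v,u)=e^{i\theta\xi(v,u)}-1,\qquad Z_v=\prod_{u\in A_2}e^{i\theta\xi(v,u)},\qquad\delta_v=-s\operatorname{Im}\frac{Z_v}{\mathbb EZ_v}.$$
By (6), $\sum_{u\in A_2}\xi(v,u)$ has variance at most $1/2$. Using $\cos y\ge1-y^2/2$ about its mean gives $|\mathbb EZ_v|\ge3/4$. Thus $|\delta_v|\le1/2$ and $\mathbb E\delta_v=0$.

*The linear term.* Fix $v$. Put $z=R^{1/2}v$, $H=\frac13R^{1/2}\widehat{\zeta(v,\cdot)}R^{1/2}$ and $q_v=\int\xi(v,u)^2a_R(v,u)\,du$. Differentiating (7) in $\omega(v)$ gives
$$\mathbb E[Z_v\mathbf 1_{v\in A_3}]=\mathbb EZ_v\cdot\frac{p_v}3\,z^\top(I+H)^{-1}z.$$
We expand
$$(I+H)^{-1}=I-H+H(I+H)^{-1}H.\tag{8}$$
By (5), $\|(I+H)^{-1}\|\le2$ and $\|Hz\|^2\le\theta^2q_v/6$. Moreover,
$$\operatorname{Im}z^\top Hz=\frac13\int\sin(\theta\xi)\,a_R\,du\ge\frac\theta3\int\xi a_R\,du-\frac{\theta^2}6q_v.$$
Since $H^\top=H$ and $\int q_v\,dv\le\mathcal N(a_R)$, summing over $v$ gives
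$$\mathbb E\sum_{v\in A_3}\delta_v\ge\frac s3\Big(\frac\theta3-\frac{\theta^2}2\Big)\mathcal N(a_R)=2s^2\mathcal N(a_R).$$

*The quadratic term.* The probability of $A_2=B$ is proportional to the principal minor on $B$ of $Q(I-Q)^{-1}\preceq P$. By Fischer's inequality, adding an element $u$ to $B$ multiplies this probability by at most $p_u$. It changes $\delta_v$ by $-s\beta(v,u)$, where
$$\beta(v,u)=\operatorname{Im}\big(\zeta(v,u)Z_v/\mathbb EZ_v\big).$$
Apply (6) to each coordinate of $a_I^{1/2}\delta$. This gives
$$\mathbb E\sum_{v,u}P_{vu}^2\delta_v\delta_u\le s^2\,\mathbb E\langle a_I,\beta\beta^\top\rangle.$$
Since $|\zeta-i\theta\xi|\le\theta^2\xi^2/2$, the Schur test gives $\|\zeta\|\le\theta+\theta^2/2$. Hence $\|\beta\|\le\frac43\|\zeta\|\le1$. Every row of $\beta$ has $L^2$ norm at most $\frac43\theta\le1$. So $\beta\beta^\top$ is feasible in the definition of $\kappa$, and the quadratic term is at most $s^2\kappa$. ∎

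### A.3 Constructing Admissible Kernels

**Lemma 4.** Let $h$ be a symmetric kernel on $G\times G$, for a set $G$ of items, with $\|h\|\le\ell$ and $\ell>0$. Some admissible $\xi$ supported on $G\times G$ satisfies
$$\langle h,\xi\rangle\ge\frac{\|h\|_1}{4\sqrt k}-\ell k.$$

*Proof.* All item integrals are over $G$. Let $\psi(y)=\min(y^2,|y|)$. Choose $\alpha:G\to[\ell,\infty)$ to minimize the coercive, continuously differentiable function
$$\int\alpha(v)\,dv+\frac12\iint\int_{\alpha(v)+\alpha(u)}^\infty\psi\big(h(v,u)/y\big)\,dy\,du\,dv.$$
Put $\eta(v,u)=h(v,u)/(\alpha(v)+\alpha(u))$ and $r(v)=\int\psi(\eta(v,u))\,du$. The partial derivative in $\alpha(v)$ is $p_v(1-r(v))$. So $r(v)\le1$, with equality whenever $\alpha(v)>\ell$.

View $\alpha$ as a multiplication operator. Then $\eta=\int_0^\infty e^{-y\alpha}he^{-y\alpha}dy$, so $\|\eta\|\le1/2$. Let $\eta'$ be $\eta$ clipped to $[-1,1]$. Both $(\eta')^2$ and $|\eta-\eta'|$ are pointwise at most $\psi(\eta)$. By the Schur test, $\xi=\eta'/2$ is admissible. Since $\eta\eta'=\psi(\eta)$ pointwise,
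$$\langle h,\xi\rangle=\int\alpha r\ge\int\alpha-\ell k.$$
Finally, $\int|\eta(v,u)|\,du\le\sqrt k+1\le2\sqrt k$ for each $v$. Hence $\|h\|_1\le4\sqrt k\int\alpha$. ∎

### A.4 Completing the Proof

Let $\epsilon>0$ be a sufficiently small absolute constant. The constants in $O(\cdot)$ do not depend on it. By (5), identity (7) holds with $R=I$. If $\kappa\ge\epsilon^2\sqrt k$, Lemma 3 proves the proposition. We assume from now on that $\kappa<\epsilon^2\sqrt k$, and put $\lambda=\epsilon/\sqrt k$.

**Step 1: Removing a few items.** The semidefinite program defining $\kappa$ is strictly feasible. By duality, there are a PSD kernel $B$ and a multiplication operator $D\ge0$ with
$$a_I\preceq B+D,\qquad\int\big(B(v,v)+D(v)\big)dv=\kappa.$$
Let $G=\{v:B(v,v)+D(v)\le\lambda\}$. Its complement has mass at most $\epsilon k$. From here on, all kernels are restricted to $G\times G$, where $|B|\le\lambda$. Every PSD kernel $h$ on $G\times G$ satisfies
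$$\langle a_R,h\rangle\le\tfrac94\lambda\big(\|h\|_1+\operatorname{tr}h\big).\tag{9}$$
Taking $h=a_{|N|}\succeq a_N$ gives, for every symmetric matrix $N$,
$$\langle a_R,a_N\rangle\le\tfrac92\lambda\|N\|_F^2.\tag{10}$$

**Step 2: A noisy observation.** For $w\in G$, let $n_w$ be $\mathbf 1_{w\in A_1}$ plus an independent Poisson variable of mean $p_w$. Define
$$M(n)=I+\frac13\sum_{w\in G}(n_w-p_w)ww^\top\succeq\frac23I,\qquad R=M(n)^{-1}.$$
Let $\pi$ be the product Poisson law with means $p_w$. Given $A_1$, the probability of $n$ is $\pi(n)\prod_{w\in A_1\cap G}n_w/p_w$. By (5), the contribution of the outcome $n$ to the left side of (7) is
$$\pi(n)\det\big(M(n)+\tfrac13(\hat\zeta+\hat\omega)\big).$$
So $n$ has law $\pi(n)\det M(n)$, and conditionally on $n$, identity (7) holds with this $R$. By Lemma 3, it suffices to prove $\mathbb E\mathcal N(a_R)=\Omega(\sqrt k)$ with a constant independent of $\epsilon$.

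We record a variance bound for bounded functions of $n$. Combine (6) for $A_1\cap G$ with the Poisson Poincaré inequality, using subadditivity of variance over independent inputs:
$$\operatorname{Var}f(n)\le\mathbb E\sum_wn_w\big(f(n)-f(n-\mathbf 1_w)\big)^2\le\frac32\,\mathbb E\int_G\big(f(n+\mathbf 1_w)-f(n)\big)^2dw.\tag{11}$$
The last step uses $(n_w+1)\pi(n+\mathbf 1_w)=p_w\pi(n)$ and $\det M(n+\mathbf 1_w)\le\frac32\det M(n)$.

**Step 3: The entries of $a_R$ fluctuate.** Let $\bar a=\mathbb Ea_R$. We show that
$$\mathbb E\|a_R-\bar a\|_1\ge\gamma k,\qquad\gamma=e^{-400}/3.\tag{12}$$

Let $\phi$ be a real function supported on $G$, with $|\phi|\le1$. Put $W=\prod_w(1+\phi(w))^{n_w}$ and $H=\hat\phi/3$. Multiplying $\pi$ by $W$ gives $e^{\int\phi}$ times the Poisson law with means $p_w(1+\phi(w))$. Both $\det M(n)$ and $\det(M(n)+uv^\top)$ are affine in each $n_w$, so their Poisson expectations are obtained by substituting the means. Therefore
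$$\mathbb EW=e^{\int\phi}\det(I+H),\qquad\frac{\mathbb E[W\,v^\top Ru]}{\mathbb EW}=v^\top(I+H)^{-1}u.\tag{13}$$
The same computation applies to $W^2$. Since $I+2H\preceq(I+H)^2$ and $\|(I+H)^{-1}\|\le3/2$,
$$\frac{\mathbb EW^2}{(\mathbb EW)^2}=e^{\int\phi^2}\,\frac{\det(I+2H+\widehat{\phi^2}/3)}{\det(I+H)^2}\le\exp\Big(\frac74\int\phi^2\Big).\tag{14}$$

Put $\tau=\sqrt{\epsilon/k}$. Let $b$ be $a_I$ with its entries larger than $\tau$ replaced by zero. By (10),
$$\|b\|_1\ge k-2\epsilon k-\tfrac92\lambda k/\tau\ge0.9k.$$
Let $\sigma(v,u)^2=\int b(v,w)b(u,w)\,dw$. By Cauchy–Schwarz, $\iint\sigma^2\ge\|b\|_1^2/k\ge0.81k$. Call a pair *typical* if $\sigma^2\ge1/(10k)$ and $\sigma^2\ge\bar a/9$. Since $\|\bar a\|_1\le9k/4$, typical pairs contribute at least $0.81k-0.1k-0.25k\ge k/3$ to $\iint\sigma^2$.

Fix a typical pair $(v,u)$, so that $\tau\le\sqrt{10\epsilon}\,\sigma$. Set
$$\phi(w)=\pm\frac{15}\sigma(v^\top w)(w^\top u)$$
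where $b(v,w)b(u,w)>0$, and $\phi(w)=0$ elsewhere. Then $\int\phi^2=225$, $|\phi|\le15\tau/\sigma\le1$ and $v^\top Hu=\pm5\sigma$. By (5), $\|Hv\|^2$ and $\|Hu\|^2$ are at most $25\tau$. So the last term of (8) contributes at most $38\tau\le\sigma$ to $v^\top(I+H)^{-1}u$. For one choice of sign, $|v^\top(I+H)^{-1}u|\ge4\sigma$.

Let $V=\big(|v^\top Ru|-\sqrt{\bar a(v,u)}\big)_+$. By (13), $\mathbb E[WV]/\mathbb EW\ge4\sigma-3\sigma=\sigma$. By Cauchy–Schwarz and (14), $\mathbb EV^2\ge e^{-400}\sigma^2$. Since $V^2\le|a_R(v,u)-\bar a(v,u)|$, integrating over typical pairs proves (12).

**Step 4: The top spectral part of $a_R$ is stable.** Let $f_j$ be orthonormal eigenfunctions of $a_I$ on $L^2(G)$ for all eigenvalues $\mu_j>2\lambda$. Let $\Pi$ project onto their span. From $a_I\preceq B+D$ we get $\sum\mu_j\le\lambda k+\lambda\operatorname{rank}\Pi$, and hence $\sum\mu_j\le2\lambda k$. Split
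$$a_R=E_R+F_R,\qquad E_R=\Pi^\perp a_R\Pi^\perp.$$
We may write $a_R=a_I^{1/2}Ja_I^{1/2}$ with $\|J\|\le9/4$. This gives $\|\Pi a_R\Pi\|_*\le\frac94\sum\mu_j$ and $\|\Pi a_R\Pi^\perp\|_*\le\frac94\sqrt{2\lambda}\sum\sqrt{\mu_j}\le\frac94\sum\mu_j$. Thus
$$\|E_R\|\le\tfrac92\lambda,\qquad\|F_R\|_*\le14\lambda k.\tag{15}$$

Next, $(a_Rf_j)(u)=u^\top N_ju$, where $N_j=R\hat f_jR$ satisfies $\|N_j\|_F^2\le\frac{81}{16}\mu_j$. Increasing $n_w$ by one changes $R$ to $R-\rho Rww^\top R$, for some $0\le\rho\le1/3$. This changes $u^\top N_ju$ by
$$-2\rho(u^\top Rw)(u^\top N_jw)+\rho^2(u^\top Rw)^2\,w^\top N_jw.$$
Let $\alpha(w)=\int_Ga_R(w,u)^2du$. Bessel's inequality gives $\sum_j(w^\top N_jw)^2\le\alpha(w)$. By (11),
$$\mathbb E\|F_R-\mathbb EF_R\|_2^2\le2\sum_j\int_G\operatorname{Var}(u^\top N_ju)\,du\le3\,\mathbb E\Big[\sum_j\langle a_R,a_{N_j}\rangle+\int_G\alpha^2\Big].$$
By (10), the sum over $j$ is $O(\lambda^2k)$. For the last term, view $\alpha$ as a multiplication operator. Cauchy–Schwarz for the trace inner product, followed by (10) and (9), gives
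$$\int_G\alpha^2=\operatorname{tr}(a_R^2\alpha)\le\|a_R\|_2\,\langle a_R,\alpha a_R\alpha\rangle^{1/2}\le O(\sqrt{\lambda k})\Big(\lambda\int_G\alpha^2\Big)^{1/2}.$$
So this term is also $O(\lambda^2k)=O(\epsilon^2)$. Since $G\times G$ has mass at most $k^2$,
$$\mathbb E\|F_R-\mathbb EF_R\|_1=O(\epsilon k).\tag{16}$$

**Step 5: Conclusion.** By (12) and (16),
$$2\,\mathbb E\|E_R\|_1\ge\mathbb E\|E_R-\mathbb EE_R\|_1\ge(\gamma-O(\epsilon))k.$$
Apply Lemma 4 to $E_R$. The resulting $\xi$ is supported on $G\times G$, so it also bounds $\mathcal N$ of the unrestricted kernel. Using (15) and $|\langle F_R,\xi\rangle|\le\|F_R\|_*$,
$$\mathbb E\,\mathcal N(a_R)\ge\frac{\mathbb E\|E_R\|_1}{4\sqrt k}-O(\lambda k)\ge\Big(\frac\gamma8-O(\epsilon)\Big)\sqrt k.$$
Finally, apply Lemma 3 conditionally on $n$. The resulting $\delta$ depends only on $n$ and $A_2$, has mean zero, and satisfies $\|\delta\|_\infty\le1/2$. It achieves an expected value of at least $(\gamma/4-O(\epsilon))\sqrt k/108^2$. Choosing $\epsilon$ small enough proves Proposition 1. ∎
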